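# Shift-SINDy: Post-Selection Inference for Nonlinear Dynamics under Arbitrary Stationary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse identification of nonlinear dynamics (SINDy) builds a differential equation from a time series by choosing terms from a library. Existing tests for these terms rely on a model of the measurement noise and can lose coverage under unknown temporal dependence. We determine what is possible when the noise is assumed only to be stationary, with no condition on its law, moments or memory. We propose Shift-SINDy, which rejects a candidate equation when shifting its residuals in time spoils the fit of the library. If the library contains the dynamics, the resulting intervals are valid at every sample size and after any selection rule. We give a necessary and sufficient condition, called rigidity, for this guarantee to be compatible with the rate $M^{-1/2}$ from $M$ observations. Under this condition, Shift-SINDy has the optimal dependence on both $M$ and the level $\alpha$. A scalar polynomial equation is rigid exactly when its right-hand side has at least two distinct complex zeros. Almost every polynomial system, in any dimension, is rigid, and its optimal confidence diameter under white noise is of order $\alpha^{-2}M^{-1/2}$.

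**Keywords:** Sparse identification of nonlinear dynamics; post-selection inference; dependent noise; distribution-free inference; polynomial vector fields.

## 1 Introduction

SINDy (Brunton et al., 2016) describes an observed trajectory by a few terms from a library of candidate functions. Its scientific use requires a statement of how far the reported coefficients can be trusted.

Islam, Nishino, Shiraishi and Takeuchi (2026) address this question with PSI-SINDy. They split one trajectory into independent views by Gaussian data thinning and obtain asymptotically valid inference for the best linear approximation (BLA) in the selected model. The construction needs independent Gaussian errors of known variance. In their simulations based on supercapacitor measurements, nominal 95% intervals cover 81.86% of the time under correlated noise, and 66.01% when the noise scale is also estimated. They leave dependent noise open.

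One could respond by modelling the dependence, but the guarantee would then rest on another assumption that a single trajectory cannot verify. We ask whether a noise model is needed at all. A positive answer may seem unlikely. On a fixed time interval, stationary noise can be as smooth as the signal, and it can imitate any given curve.

The key observation is that stationary noise cannot choose *when* to imitate it. The residuals of the correct equation are pure noise, so a shift in time leaves their law unchanged. The residuals of a wrong equation contain a correction that restores a solution of the library, and typically it does so only at its original position in time. We therefore reject a candidate if the data fit the library better than nearly all copies rebuilt from shifted residuals.

Validity of this test follows from a known rank inequality. The main work is to decide when the test is informative and whether another method could do better. Both questions reduce to a geometric property of the family of solutions, which we then study by complex-analytic and algebraic arguments.

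**Contributions.**

- We give confidence sets for governing coefficients, and simultaneous intervals for all selected BLA coefficients, that are valid in finite samples under every stationary noise (Theorem 1).
- We characterize when such sets can shrink at the parametric rate. Upper and lower bounds match in the sample size and in the confidence level (Theorems 2 and 3).
- We decide this condition for all scalar polynomial equations and prove it for almost all multistate polynomial systems (Theorem 4).

**Related Work.** Weak-form methods estimate differential equations without differentiating the data (Brunel et al., 2014; Messenger and Bortz, 2021; Bortz et al., 2023). Bayesian and ensemble versions of SINDy quantify uncertainty through a likelihood or by resampling (Hirsh et al., 2022; Fasel et al., 2022). These methods do not guarantee coverage under unrestricted dependence. We handle selection by simultaneous inference, as do Berk et al. (2013).

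Autocorrelation-robust standard errors (Newey and West, 1987) require weak dependence, and the resulting tests can have size one over larger classes (Preinerstorfer and Pötscher, 2016). The closest positive result we know is that of Pötscher and Preinerstorfer (2018). For linear regression with stationary Gaussian errors, they control size under a condition relating the design to trigonometric sequences. Our condition (R1) plays an analogous role. Condition (R2) arises from nonlinearity, and our results allow non-Gaussian noise and identify the optimal diameter.

Finite-sample tests that transform residuals are available for independent symmetric errors (Csáji et al., 2015) and exchangeable errors (Lei and Bickel, 2021). Chernozhukov et al. (2021) shift residuals cyclically and obtain approximate validity under mixing. The rank inequality we use is due to Harris (2020) and Yuan and Shou (2024), who test independence between two time series. Our additions are the score, the rate theory and the rigidity theorems.

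## 2 Problem Setup

### 2.1 Observations and library

**Noisy observations.** Fix $T>0$, and put $\Delta=T/(M-1)$ and $t_m=(m-1)\Delta$. We observe
$$
y_m=x^\star(t_m)+\varepsilon_m\in\mathbb R^d,\qquad m=1,\dots,M,
$$
where the trajectory $x^\star$ is fixed.

**Assumption 1 (Noise).** The errors are part of a sequence $(\varepsilon_m)_{m\in\mathbb Z}$ with strictly stationary increments.

This includes every strictly stationary sequence, as well as random-walk drift. The law may depend on $M$.

**Dynamics.** For library functions $\theta_1,\dots,\theta_P$ and $\xi=(\xi_1,\dots,\xi_P)\in\mathbb R^{dP}$, write $f_\xi=\sum_j\xi_j\theta_j$. A *library solution* is a curve that solves $\dot z=f_\xi(z)$ for some $\xi$. Let $u_\xi$ be the solution with $u_\xi(0)=0$.

**Assumption 2 (Library).** The $\theta_j$ are real analytic, and their span is invariant under translations of $\mathbb R^d$. We have $x^\star=c+u_{\xi^\star}$, with $c\in\mathbb R^d$ unknown and $\xi^\star$ in a known compact set $\Xi$. Each $u_\xi$, $\xi\in\Xi$, exists on $[0,T]$.

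Examples are the monomials up to a given degree, sine–cosine pairs and exponentials. Adding a constant to a library solution, or shifting it in time, gives another one.

### 2.2 Statistical challenges

1. **Unknown dependence.** We have neither a variance formula nor a way to create independent views.
2. **Offsets.** A constant is a stationary sequence, so $c$ cannot be separated from the noise. For this reason $\xi^\star$ refers to the displacement $x^\star-x^\star(0)$. If the initial state is known, the coefficients in the original coordinates follow. The top-degree coefficients of a polynomial do not depend on the origin.
3. **Selection.** The reported terms may be chosen from all the data by an unspecified rule.

### 2.3 Inferential targets

The first target is $\xi^\star$. The second is the selected BLA of Islam et al. (2026), applied to the displacement. For one state equation $i$, smooth weights $\psi_k$ and a fixed weighting matrix $Q$, put
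$$
Y_k(\xi)=-\sum_m\psi_k'(t_m)u_{\xi,i}(t_m)\Delta,\qquad
W_{kj}(\xi)=\sum_m\psi_k(t_m)\theta_j(u_\xi(t_m))\Delta .
$$
For a set $\mathcal S$ of terms, let $(\beta_{j,\mathcal S}(\xi))_{j\in\mathcal S}$ be the minimum-norm minimizer of $|Q\{Y(\xi)-W_{\mathcal S}(\xi)\beta\}|$. The selected model may omit true terms.

## 3 Shift-SINDy

### 3.1 Surrogates from shifted residuals

Let $R=\lfloor (M-1)/4\rfloor$ and $\mathcal J=\{R+1,\dots,M-R\}$. For a sequence $z$ with mean $\bar z$ over $\mathcal J$, define
$$
\|z\|_M^2=\Delta\sum_{m\in\mathcal J}\Big|\Delta\sum_{i\in\mathcal J,\ i\le m}(z_i-\bar z)\Big|^2 .
$$
This is a weak-form seminorm with tent-shaped weights, and it ignores constants. We identify curves with their grid values.

For a candidate $\xi$ and $|k|\le R$, shift the residuals by $k$ steps, add them to the candidate, and refit:
$$
D_\xi(k)=\min_{\zeta\in\Xi}\big\|u_\xi+(y-u_\xi)_{\cdot+k}-u_\zeta\big\|_M .
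$$
Thus $D_\xi(0)$ is the lack of fit of the observed data. Define
$$
p(\xi)=\frac{\#\{|k|\le R:\ D_\xi(k)\le D_\xi(0)\}}{R+1},\qquad
\widehat C=\{\xi\in\Xi:p(\xi)>\alpha\}. \tag{1}
$$
Let $I_{j,\mathcal S}$ be the smallest interval containing $\beta_{j,\mathcal S}(\widehat C)$.

### 3.2 Finite-sample inference

**Theorem 1 (Validity).** Under Assumptions 1 and 2, for all $M\ge2$ and $0<\alpha<1$,
$$
\mathbb P\{\xi^\star\in\widehat C\}\ge1-\alpha .
$$
On this event, $\beta_{j,\mathcal S}(\xi^\star)\in I_{j,\mathcal S}$ for every equation, every $\mathcal S$ and every $j\in\mathcal S$. The intervals therefore have simultaneous coverage after any selection rule.

The proof uses no regularity of the library. It also applies if the minimum in $D_\xi(k)$ is replaced by the output of a fixed numerical optimizer applied to the centered surrogate.

A bounded model error can be accommodated. Suppose that $x^\star=c+u_{\xi^\star}+b$ with $\max_k\|b_{\cdot+k}\|_M\le\rho$. Then coverage of $\xi^\star$ is preserved if $D_\xi(0)$ is replaced by $D_\xi(0)+2\rho$ in (1).

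### 3.3 Rigidity

Write $u=u_{\xi^\star}$ and $f=f_{\xi^\star}$. Call $\xi^\star$ *identifiable* if $\theta_1(u),\dots,\theta_P(u)$ are linearly independent functions of time. The tangent space to the library solutions at $u$ is
$$
\mathcal T=\{v:\ \dot v=Df(u)v+g(u)\ \text{for some library field } g\}.
$$
It is finite dimensional and contains the constants.

**Definition 1 (Order).** The order $r$ of $\xi^\star$ is the supremum of the integers $k$ for which some nonconstant $v$ satisfies $v,\dot v,\dots,v^{(k-1)}\in\mathcal T$.

A time shift by $\tau$ moves the least responsive tangent direction out of $\mathcal T$ by an amount of order $|\tau|^r$.

**Definition 2 (Rigidity).** An identifiable $\xi^\star$ is *rigid* if the following hold.

- **(R1)** Its order is finite.
- **(R2)** There is no $\xi\in\Xi\setminus\{\xi^\star\}$ for which
$$
z_\tau=u_\xi+(u-u_\xi)(\cdot+\tau) \tag{2}
$$
is a library solution for all $\tau$ near zero.

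### 3.4 The optimal diameter

**Theorem 2 (Adaptive upper bound).** Let $K\subset\Xi$ be a compact set of rigid points of order at most $r$. There is a constant $C$, and for each $\alpha$ there are $M_0$ and $\nu_0>0$, with the following property. For $M\ge M_0$, $0<\nu\le\nu_0$, $\xi^\star\in K$ and every noise satisfying Assumption 1,
$$
\mathbb P\Big\{\sup_{\xi\in\widehat C}|\xi-\xi^\star|>C\alpha^{-r}\nu\Big\}
\le\frac5\alpha\,\mathbb P\{\|\varepsilon\|_M>\nu\}.
$$

The set thus shrinks as fast as the noise averages out, although that speed is not supplied to the method. If the noise is stationary and sums of $m$ errors have variance $O(m^{2H})$, then $\mathbb E\|\varepsilon\|_M^2=O(M^{2H-2})$. For $H<1$, the diameter is therefore $O_p(M^{H-1})$. Summable autocovariances give $O_p(M^{-1/2})$, and any fixed integrable ergodic noise gives consistency. The BLA intervals inherit these rates whenever the limiting weighted design of the selected model has full column rank.

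For the converse, call a confidence set *stationary-valid* if it covers $\xi$ with probability at least $1-\alpha$ for all $\xi\in\Xi$ and all strictly stationary noise. Let $\mathbb P_{\xi,c}$ denote observation of $c+u_\xi$ in independent $N(0,\sigma^2I_d)$ noise.

**Theorem 3 (Lower bounds).** Let $\xi^\star$ be an identifiable interior point of $\Xi$, of order $r$, and let $U$ be a neighborhood of it. There are $a,\alpha_0>0$ such that, for $\alpha\le\alpha_0$ and all sufficiently large $M$, every stationary-valid set $\mathcal C$ satisfies
$$
\sup_{\xi\in U,\ |c|\le1}\mathbb P_{\xi,c}\{\operatorname{diam}\mathcal C\ge a\ell_M\}\ge\frac12,
$$
where one may take
$$
\ell_M=\begin{cases}
\sigma\alpha^{-r}M^{-1/2}&\text{if } r<\infty,\\
\sigma^{1/2}M^{-1/4}&\text{if (R1) fails},\\
1&\text{if (R2) fails}.
\end{cases}
$$

A rigid interior point of order $r$ has a neighborhood of rigid points of order at most $r$ (Lemma B.3). For white noise, the failure probability in Theorem 2 can be made small with $\nu$ a multiple of $\sigma M^{-1/2}$ that does not depend on $\alpha$ (Appendix B.3). The two theorems therefore combine as follows.

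**Corollary 1 (Characterization).** Let $\xi^\star$ be an identifiable interior point. It is rigid if and only if it has a neighborhood on which, at every level, stationary-valid sets can have diameter $O_p(M^{-1/2})$ uniformly under white noise. In that case, for small $\alpha$ and large $M$, the locally minimax diameter is of order $\sigma\alpha^{-r}M^{-1/2}$, and Shift-SINDy attains it.

If the noise is known to be white and Gaussian, the factor $\alpha^{-r}$ becomes $\sqrt{\log(1/\alpha)}$. At a rigid point, dropping the noise model changes the dependence on the level and leaves the rate in $M$ intact.

Some restriction on the dynamics is indispensable. If $f$ is an arbitrary smooth function, the argument for Theorem 3 rules out uniformly shrinking BLA intervals at small levels (Appendix C).

## 4 Polynomial Dynamics

Let the library consist of all monomials of degree at most $N$, where $N\ge2$. Straight lines must be excluded from $\Xi$: if $u_\xi(t)=bt$, then (2) equals $u(\cdot+\tau)-b\tau$, and (R2) fails at every other point. No further restriction on $\Xi$ is needed.

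**Theorem 4 (Rigidity of polynomial equations).** Suppose that $\ddot u_\xi\not\equiv0$ for all $\xi\in\Xi$.

1. Let $d=1$. Then $\xi^\star$ is rigid if and only if $f$ has at least two distinct complex zeros. Otherwise its order is infinite. If $f$ has degree $n\ge2$ and simple zeros, then
$$
r=\max\left\{2,\left\lfloor\frac{N-1}{n-1}\right\rfloor\right\}.
$$
2. Let $d\ge2$. Then Lebesgue-almost every $\xi^\star\in\Xi$ is rigid, with $r=2$.

In every dimension, the optimal diameter at almost every interior point is thus of order $\sigma\alpha^{-2}M^{-1/2}$. Nonlinearity is what makes this possible. A shifted exponential is a multiple of itself, so scalar linear equations are never rigid.

As an example, consider the equation $\dot x=-0.25-0.35x+\gamma x^2$ and the cubic library used by Islam et al. (2026). Every $\gamma>0$ is rigid of order two, whereas $\gamma=0$ is not rigid. The test of $\gamma=0$ obtained from $\widehat C$ nevertheless has level $\alpha$ under all stationary noise. It is consistent against each fixed $\gamma>0$ under integrable ergodic noise.

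## 5 Conclusion

Governing coefficients can be inferred from one trajectory with finite-sample validity when the noise is only stationary. Rigidity determines exactly when the parametric rate survives, and the order determines the cost of high confidence.

The guarantee differs from that of PSI-SINDy. It is simultaneous over models rather than conditional on the selected one, and the full library must contain the dynamics up to a stated tolerance. The unavoidable factor $\alpha^{-r}$ can be large. We have not studied computation or numerical performance. Part 2 of Theorem 4 does not decide rigidity for particular sparse systems such as the Lorenz equations, although Theorem 1 applies to them.

# Appendices

## A Finite-sample validity

**Lemma A.1** (Harris, 2020; Yuan and Shou, 2024). If $(D_k)_{k\in\mathbb Z}$ is a strictly stationary real sequence and $q\ge0$, then
$$
\mathbb P\big[\#\{|k|\le R:D_k\le D_0\}\le q\big]\le q/(R+1).
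$$

*Proof.* Call $i$ low if at most $q$ indices $k$ with $|k-i|\le R$ have $D_k\le D_i$. Among the low indices in $\{0,\dots,R\}$, one with the largest value of $D_i$ counts all of them. So there are at most $q$. Take expectations and use stationarity. ∎

*Proof of Theorem 1.* The residuals at $\xi^\star$ are $c+\varepsilon$. Since the seminorm ignores constants, $D_{\xi^\star}(k)$ is a fixed function of the noise increments over $\mathcal J+k$. It therefore extends to a stationary sequence. Apply Lemma A.1 with $q=\alpha(R+1)$. The statement about intervals follows from their definition.

Under model error, each score differs from this stationary sequence by at most $\rho$. The count with tolerance $2\rho$ is then at least the count in Lemma A.1. ∎

## B The upper bound

### B.1 Noise-free surrogates

Let $J=[T/4,3T/4]$ and
$$
\|z\|^2=\int_J\Big|\int_{T/4}^t(z-\bar z)\Big|^2dt,
$$
where $\bar z$ is the mean over $J$. This is an inner-product norm on continuous curves modulo constants. Riemann-sum approximation gives
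$$
\big|\,\|z\|_M-\|z\|\,\big|\le C\|\dot z\|_\infty/M. \tag{B.1}
$$
The map $(\xi,t)\mapsto u_\xi(t)$ is analytic on a neighborhood of $\Xi\times[0,T]$. For $z_\tau$ as in (2) and $|\tau|\le T/4$, put
$$
G(\tau)=\min_{\zeta\in\Xi}\|z_\tau-u_\zeta\|,
$$
and define $G_M$ likewise with $\|\cdot\|_M$.

**Lemma B.1 (Nearby candidates).** Let $K$ be a compact set of identifiable points of order at most $r$. There are $C,c_0>0$ such that the following holds for $0<\eta\le c_0$, $\xi^\star\in K$, $\delta=|\xi-\xi^\star|\le c_0\eta$ and $M\ge C/\eta$. Outside at most $C$ intervals of total length at most $C\eta^{1/r}$, both $G(\tau)$ and $G_M(\tau)$ are at least $\eta\delta/2$.

*Proof.* The derivative $v_h=\partial_\xi u\cdot h$ solves $\dot v_h=Df(u)v_h+f_h(u)$ with $v_h(0)=0$. Hence $\mathcal T$ is the sum of the constants and the curves $v_h$. If $v_h$ is constant on $J$, it vanishes by analyticity, and identifiability gives $h=0$. Similarly, $\|u_\zeta-u\|=0$ forces $\zeta=\xi^\star$. By compactness,
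$$
\|u_\zeta-u\|\ge c|\zeta-\xi^\star|\qquad(\xi^\star\in K,\ \zeta\in\Xi).
$$
By (B.1), such a bound also holds for $\|\cdot\|_M$ when $M$ is large.

Write $\xi^\star-\xi=\delta h$ with $|h|=1$. In the $C^1$ norm,
$$
z_\tau=u+\delta\{v_h(\cdot+\tau)-v_h\}+O(\delta^2).
$$
A minimizing $\zeta$ therefore lies within $C\delta$ of $\xi^\star$, and $u_\zeta-u$ is within $O(\delta^2)$ of $\mathcal T$. Let $\phi(\tau)$ be the component of $v_h(\cdot+\tau)$ orthogonal to $\mathcal T$. Then
$$
\min\{G(\tau),G_M(\tau)\}\ge\delta\{\|\phi(\tau)\|-C\delta-C/M\}. \tag{B.2}
$$

The vectors $\phi(\tau),\dots,\phi^{(r)}(\tau)$ cannot all vanish. Otherwise $v_h(\cdot+\tau)$ would agree on $J$ with a nonconstant element of $\mathcal T$ whose first $r$ derivatives lie in $\mathcal T$. The compact set of triples $(\xi^\star,h,\tau)$ is thus covered by finitely many product neighborhoods with the following property. On each, there are a unit linear functional $\ell$ and an index $j\le r$ such that $|\ell\phi^{(j)}|\ge c$.

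If $j=0$ and $\eta<c$, the set $\{\tau:|\ell\phi(\tau)|\le\eta\}$ is empty there. If $j\ge1$, the function $\ell\phi$ has at most $j$ monotone pieces, so this set consists of at most $j$ intervals. On such an interval of length $L$, a $j$th finite difference gives $c(L/j)^j\le2^j\eta$.

Hence $\|\phi\|>\eta$ outside at most $C$ intervals of total length at most $C\eta^{1/r}$. Now apply (B.2). ∎

To treat distant candidates, define
$$
\Gamma(\tau)=\sum_{i=1}^d\det\operatorname{Gram}_{L^2(J)}\big(\dot z_{\tau,i},\theta_1(z_\tau),\dots,\theta_P(z_\tau)\big).
$$

**Lemma B.2.** For identifiable $\xi^\star$, (R2) holds if and only if $\Gamma\not\equiv0$ for every $\xi\ne\xi^\star$ in $\Xi$. In that case, $G$ has finitely many zeros for every such $\xi$.

*Proof.* The function $\Gamma$ is nonnegative and analytic near $[-T/4,T/4]$. It vanishes whenever $z_\tau$ is a library solution, and in particular at the zeros of $G$. For small $\tau$ the functions $\theta_j(z_\tau)$ are independent, so $\Gamma(\tau)=0$ conversely makes $z_\tau$ a library solution. Both claims follow from the identity theorem. ∎

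**Lemma B.3.** A rigid interior point of order $r$ has a neighborhood of rigid points of order at most $r$.

*Proof.* Identifiability is an open condition. So is having order at most $r$, which means that $\sum_{j\le r}\|\phi^{(j)}(0)\|>0$ for all unit $h$. Apply Lemma B.1, with a fixed small $\eta$, to a small closed ball about $\xi^\star$ in the interior of $\Xi$. This gives $\delta_1>0$ such that $G\not\equiv0$ whenever the truth $\xi'$ is in the ball and $0<|\xi-\xi'|\le2\delta_1$.

Reduce $\delta_1$ so that all these curves $z_\tau$ are close to $u_{\xi'}$ in $C^1(J)$. Then $\Gamma(\tau)=0$ would make $z_\tau$ a translate of some $u_\zeta$ with $\zeta$ near $\xi'$, hence in $\Xi$. So $\Gamma\not\equiv0$ for these pairs.

On the compact set $\{\xi\in\Xi:|\xi-\xi^\star|\ge\delta_1\}$, the continuous quantity $\max_\tau\Gamma$ is positive for the truth $\xi^\star$. It remains positive for nearby truths. ∎

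### B.2 Proof of Theorem 2

Put $E_k=\|\varepsilon_{\cdot+k}\|_M$. The triangle inequality gives
$$
D_\xi(0)\le E_0,\qquad D_\xi(k)\ge G_M(k\Delta)-E_k .
$$
Let $\mathcal E$ be the event that $E_0\le\nu$ and that $E_k>\nu$ for at most $\alpha(R+1)/2$ indices. The $E_k$ have a common law, so Markov's inequality gives
$$
\mathbb P(\mathcal E^c)\le(1+4/\alpha)\,\mathbb P\{E_0>\nu\}.
$$
On $\mathcal E$, a candidate is rejected if $G_M(k\Delta)\le2\nu$ for at most $\alpha(R+1)/2$ indices. Since $(R+1)\Delta\ge T/4$, it suffices for large $M$ that
$$
G_M>2\nu\ \text{ outside boundedly many intervals of total length at most }\alpha T/16. \tag{B.3}
$$

Take $\eta=c_1\alpha^r$ in Lemma B.1, with $c_1$ small and independent of $\alpha$. Then (B.3) holds whenever $4\nu/\eta<|\xi-\xi^\star|\le c_0\eta$.

The pairs $(\xi^\star,\xi)\in K\times\Xi$ with $|\xi-\xi^\star|\ge c_0\eta$ form a compact set. For each pair, cover the finitely many zeros of $G$ by open intervals of total length $\alpha T/16$. Outside them, $G$ has a positive lower bound that persists for nearby pairs. A finite subcover and (B.1) yield (B.3) for all these pairs, once $\nu\le\nu_0(\alpha)$ and $M\ge M_0(\alpha)$.

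On $\mathcal E$, every accepted candidate thus lies within $4\nu/\eta=C\alpha^{-r}\nu$ of $\xi^\star$. ∎

### B.3 White noise and Corollary 1

We have $\max_kE_k\le C\Delta\max_{m\le M}|\varepsilon_1+\dots+\varepsilon_m|$. For white noise, Kolmogorov's inequality gives $\mathbb P(\mathcal E^c)\le C/B^2$ when $\nu=B\sigma M^{-1/2}$, uniformly in $\alpha$. With Lemma B.3, this proves the upper bound in Corollary 1. Theorem 3 supplies the lower bound and the converse.

## C The lower bounds

**Lemma C.1 (Imitation by stationary noise).** Let $\beta$ be a target defined on a class $\mathcal X$ of trajectories. Suppose that $\mathcal C$ covers $\beta(x)$ with probability at least $1-\alpha$, for all $x\in\mathcal X$ and all strictly stationary noise. Let $\alpha\le1/8$, $\eta=8T\alpha$, $w\in\mathcal X$ and $e:[0,T+\eta]\to\mathbb R^d$. Suppose that for each $\tau\in[0,\eta]$ some $x_\tau\in\mathcal X$ satisfies
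$$
\sup_{[0,T]}|w+e(\cdot+\tau)-x_\tau|\le\sigma/(4\sqrt M). \tag{C.1}
$$
Then, for some $\tau$, observation of $x_\tau$ in white Gaussian noise gives $\operatorname{diam}\mathcal C\ge|\beta(x_\tau)-\beta(w)|$ with probability at least $1/2$.

*Proof.* Put $k=\lfloor\eta/\Delta\rfloor$. Extend $e(0),e(\Delta),\dots,e(T+k\Delta)$ periodically, choose a uniform random phase, and add independent white noise. The resulting sequence is strictly stationary.

Its phase lies in $\{0,\dots,k\}$ with probability
$$
\frac{k+1}{M+k}\ge\frac\eta{T+\eta}\ge4\alpha .
$$
Coverage at $w$ therefore implies that, for one such phase, $\mathcal C$ misses $\beta(w)$ with conditional probability at most $1/4$. Given this phase, the data are $w+e(\cdot+\tau)$ plus white noise for some $\tau\in[0,\eta]$.

By (C.1), this law is within total variation distance $1/8$ of the white-noise law at $x_\tau$. Under the latter, $\mathcal C$ misses $\beta(w)$ with probability at most $3/8$ and misses $\beta(x_\tau)$ with probability at most $1/8$. ∎

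*Proof of Theorem 3.* Use the class of curves $c+u_\xi$ with target $\xi$. Take $\alpha_0$, and hence $\eta$, small.

*Finite order.* Choose a nonconstant $v$ with $v,\dots,v^{(r-1)}\in\mathcal T$. Write
$$
\sum_{j<r}\frac{\tau^j}{j!}v^{(j)}=b_\tau+v_{h_\tau},
$$
where $b_\tau$ is a constant curve. Since $h_0\ne0$, we have $|h_\tau|\ge|h_0|/2$ for small $\tau$. Take
$$
w=u,\qquad e=\delta v,\qquad x_\tau=\delta b_\tau+u_{\xi^\star+\delta h_\tau}.
$$
The left side of (C.1) is at most $C(\delta\eta^r+\delta^2)$. Thus (C.1) holds for large $M$ with $\delta=c\sigma\alpha^{-r}M^{-1/2}$, where $c$ does not depend on $\alpha$. The two targets differ by at least $\delta|h_0|/2$.

*Infinite order.* The spaces $\{v:v,\dots,v^{(k)}\in\mathcal T\}$ decrease in $k$ and stabilize. Their limit is closed under differentiation and contains a nonconstant $v$. Being finite dimensional, it also contains $v(\cdot+\tau)$. Repeat the construction with $v(\cdot+\tau)=b_\tau+v_{h_\tau}$. The error is now $C\delta^2$, so we may take $\delta=c\sigma^{1/2}M^{-1/4}$.

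*Failure of (R2).* Let $\xi$ witness the failure, and take $w=u_\xi$, $e=u-u_\xi$ and $x_\tau=z_\tau$. There is no approximation error. By identifiability, the parameter of $z_\tau$ tends to $\xi^\star$ as $\tau\to0$, and its offset tends to zero. For small $\eta$, that parameter lies in $U$ and is at least $|\xi-\xi^\star|/2$ from $\xi$. ∎

*Unrestricted dynamics.* Let $d=1$, let $w$ be smooth with $\dot w\ne0$, and let $e$ be smooth and small in $C^1$. Every curve $w+e(\cdot+\tau)$ has nonvanishing derivative, so it solves some autonomous equation. Suppose the limiting selected design has full rank and $e$ changes the limiting BLA coefficient. Then its small shifts change it too. For small $\alpha$, Lemma C.1 bounds the worst-case interval length away from zero.

## D Scalar polynomial equations

We prove part 1 of Theorem 4. Since $u$ is nonconstant, $\xi^\star$ is identifiable, and a polynomial identity along $u$ holds identically.

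### D.1 The order

**Lemma D.1.** If $f$ has degree $n\ge2$ and $1/f$ has an algebraic primitive, then $f$ has only one distinct zero.

*Proof.* An algebraic function has finitely many branches. Hence all residues of $1/f$ vanish, and the primitive $F$ is rational. If $f$ has $p$ distinct zeros, then $F$ has $n-p$ poles, counted with multiplicity. But $F-F(\infty)$ has a zero of order $n-1$ at infinity. So $n-1\le n-p$. ∎

Suppose that $\deg f\ge2$ and $r=\infty$. Differentiation has an eigenvector on the complexified stable space of Appendix C, modulo constants. Thus the complexification of $\mathcal T$ contains either $e^{\lambda t}$ with $\lambda\ne0$, or $t$.

In the first case, $e^{\lambda t}=F(u)$ with $F=g/(\lambda-f')$ for a polynomial $g$, and $F'/F=\lambda/f$. The right side is $O(x^{-2})$, so $F$ is finite at infinity. It is nonconstant and therefore has a finite pole $x_0$, say of order $k$. Comparing residues gives $f'(x_0)=-\lambda/k$. Then $\lambda-f'(x_0)\ne0$, so $g$ has a pole, which is impossible.

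In the second case, $t=(1-g(u))/f'(u)$. This gives a rational primitive of $1/f$, and Lemma D.1 applies. Hence two distinct zeros imply (R1).

Conversely, let $f=c(x-x_0)^n$ with $n\ge1$. If $n=1$, then $e^{ct}\in\mathcal T$. If $n\ge2$, then $f'(u)=-n/\{(n-1)(t-t_0)\}$ for some $t_0$, so $t-t_0\in\mathcal T$ with constant $g$. In both cases $r=\infty$.

For the formula for $r$, suppose that $v,\dot v\in\mathcal T$, with fields $g_1,g_2$. Differentiating the first equation and subtracting the second gives, in any dimension,
$$
D^2f[f,v]=g_2-Dg_1\,f\qquad\text{along }u. \tag{D.1}
$$
In the scalar case, $v=V(u)$ is therefore rational, and $fV'-f'V=g_1$. If $f$ has simple zeros, a pole of $V$ would give a pole of the left side. So $V$ is a polynomial, of degree $k\ge1$ when $v$ is nonconstant.

The curve $v^{(j)}$ is a polynomial in $u$ of degree $k+j(n-1)$, which exceeds $n$ for $j\ge2$. A polynomial of degree $m\ne n$ belongs to $\mathcal T$ exactly when $m+n-1\le N$. A chain of length $j+1\ge3$ thus requires $(j+1)(n-1)\le N-1$. The choice $v=u$ attains this bound, and $u,\dot u\in\mathcal T$ always holds. This proves the formula.

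### D.2 Condition (R2)

Let $x$ be a nonconstant solution of $\dot x=g(x)$, with $n=\deg g\ge2$. We use three consequences of the relation $dt=dx/g(x)$ in complex time.

- The solution continues along any path until $|x|\to\infty$. The possible blow-up times are values of $t_1+\int_{x(t_1)}^\infty dx/g$ and form a countable set.
- Near a blow-up time $t_0$, the solution is a Laurent series with a simple pole in $\varrho=(t-t_0)^{1/(n-1)}$.
- Blow-up occurs along some path, obtained by lifting a path from $x(t_1)$ to infinity that avoids the zeros of $g$. We may take the time path polygonal, with no horizontal side.

**Lemma D.2.** Fix such a branch of $x$ at $t_0$. Let $a$ be nonconstant and holomorphic near $t_0$, and suppose that $x+a$ solves an autonomous polynomial equation. If $n=2$, then $\ddot a(t_0)=0$. If $n\ge3$, then $\dot a(t_0)$ equals a number determined by the branch of $x$.

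*Proof.* Subtract a constant so that $a(t_0)=0$. For some polynomial $h$, we have $h(x+a)=g(x)+\dot a$. Letting $x\to\infty$ shows that $\deg h=n$. Moreover,
$$
h(x+a)-h(x)=O(|x|^{n-1}|t-t_0|)=O(1).
$$
So $(h-g)(x)$ is bounded, and $h=g+\kappa$ for a constant $\kappa$.

Let $n=2$, and write $g(x)=c(x-x_0)^2+c'$. The function $q=1/(x-x_0)$ solves $\dot q=-c-c'q^2$ with $q(t_0)=0$. By uniqueness, it is odd about $t_0$. The same argument applies to $x+a$. Hence $a$ is odd about $t_0$.

Let $n\ge3$. Taylor expansion gives
$$
\frac{\dot a-\kappa}{a}=g'(x)+\tfrac12g''(x)a+O(\varrho^2)
=g'(x)+c_1\dot a(t_0)\varrho+O(\varrho^2),
$$
where $c_1\ne0$ depends only on the branch of $x$. The left side is meromorphic in $t$, so its coefficient of $\varrho$ vanishes. This determines $\dot a(t_0)$. ∎

Now let $f$ have at least two distinct zeros, and suppose that (R2) fails at $\xi$. Put $w=u_\xi$, $g=f_\xi$ and $e=u-w$. Then $e$ is nonconstant, and $\deg g\ge1$ because $\ddot w\not\equiv0$.

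If $\deg g=1$, then $w=A(e^{\lambda t}-1)$ with $A\lambda\ne0$. After a time shift, (2) says that
$$
u+A(e^{-\lambda\tau}-1)e^{\lambda t}
$$
solves a polynomial equation for all small $\tau$. At a blow-up time of $u$, the first and second derivatives of the added term both vary with $\tau$. This contradicts Lemma D.2.

If $\deg g\ge2$, choose a polygonal blow-up path for $w$ as above, starting in $J$ and ending at $t_0$. For all but countably many real $\tau$, its translate by $\tau$ avoids all possible blow-up times of $u$ and $w$. Fix a small such $\tau_0$. Then $e$ continues along the translated path to a neighborhood of $t_0+\tau_0$.

Apply Lemma D.2 to $x=w$ and $a=e(\cdot+\tau)$, for $\tau$ near $\tau_0$. In either case of the lemma, $\ddot e$ vanishes on an interval, and hence identically. Thus $e=bt$ with $b\ne0$, and
$$
f(u)-b=g(u-bt).
$$
This makes $t$ an algebraic function of $u$, contrary to Lemma D.1. ∎

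## E Multistate polynomial systems

We prove part 2 of Theorem 4. Write $f_N$ for the homogeneous part of $f$ of degree $N$, and put $[f,V]=DV\,f-Df\,V$.

### E.1 Generic properties

**Lemma E.1.** For $d,N\ge2$, the following hold outside a countable union of proper algebraic sets of coefficients, and hence for almost every real $f$.

- **(G1)** The field $f$ has no invariant algebraic hypersurface in $\mathbb C^d$.
- **(G2)** No nonzero polynomial vanishes on the curve $(t,u(t))$.
- **(G3)** Every homogeneous polynomial field of degree at least two that commutes with $f_N$ is a constant multiple of $f_N$.
- **(G4)** The components of $f_N$ are linearly independent. None of $Df_Nf_N$, $D^2f_N[f_N,f_N]$ and $\det D^2f[f,\cdot]$ vanishes identically. Neither does the resultant of the $d$ quadratic forms $v\mapsto D^2f(x)[v,v]$.

*Proof.* For $d=2$, (G1) is the theorem of Petrovskii and Landis that a generic planar field of degree at least two has no invariant affine algebraic curve (Ilyashenko and Yakovenko, 2008, §25). For $d\ge3$, Maciejewski et al. (2004) prove that a generic homogeneous field of degree at least two admits no nonconstant polynomial $p$ dividing its derivative along the field. If $p$ has this divisibility property for $f$, its leading form has it for $f_N$. This gives (G1). For each degree of $p$ the exceptional fields form a constructible set, so they lie in a proper algebraic set.

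In each degree, (G2) says that some minor of Taylor coefficients is nonzero. These minors are polynomials in the coefficients of $f$. The property holds for the affine system with solution $u_i=e^{\lambda_it}-1$, where the $\lambda_i$ are rationally independent. It is therefore generic. Likewise, (G4) holds for $f^0=(x_1^N,\dots,x_d^N)$ and is generic.

For (G3), it suffices to find one example in each degree, because kernel dimension is generically minimal. The equation $[f^0,V]=0$ reads
$$
\sum_jx_j^N\partial_jV_i=Nx_i^{N-1}V_i .
$$
Comparing degrees in $x_j$ for $j\ne i$ shows that $V_i$ depends only on $x_i$, and then $V_i=c_ix_i^N$. This settles all degrees other than $N$.

In degree $N$, let $f^1=(x_2^N,\dots,x_d^N,x_1^N)$ and $\mathbf 1=(1,\dots,1)$. Euler's identity gives $[f^0,V](\mathbf 1)=0$ for every homogeneous $V$ of that degree. Hence a field commuting with $f^0+sf^1$, $s\ne0$, satisfies $[f^1,V](\mathbf 1)=0$. Any limit of such fields as $s\to0$ has $V_i=c_ix_i^N$ and $c_i=c_{i+1}$. The kernel is thus one dimensional for small $s\ne0$. ∎

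### E.2 Algebraic tangent vectors

Assume (G1)–(G4). By (G2), $\xi^\star$ is identifiable and $\mathbb C(u)$ is a field of rational functions in $d$ variables.

**Lemma E.2.** If $v\in\mathcal T$ has components algebraic over $\mathbb C(u)$, then $v=c\dot u+Au+b$ for a scalar $c$, a matrix $A$ and a vector $b$.

*Proof.* A derivation extends uniquely to an algebraic extension. So $v$ corresponds to an algebraic vector field $V$ with $[f,V]=g$, where $g$ is a polynomial field of degree at most $N$. Let $\Sigma$ be an algebraic hypersurface outside which all branches of $V$ are holomorphic.

By (G1), outside an algebraic set $Z$ of codimension at least two, $\Sigma$ is smooth and transverse to $f$. Near such a point, choose coordinates with $f=\partial/\partial s$ and $\Sigma=\{s=0\}$. The equation becomes $\partial V/\partial s=g$, with holomorphic right side. Each branch therefore extends holomorphically across $\Sigma$.

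Since $\mathbb C^d\setminus Z$ is simply connected, $V$ is single valued. It extends across $Z$ by Hartogs' theorem. An entire algebraic function is a polynomial, so $V$ is polynomial.

If $V$ has degree $k\ge2$, then $k+N-1>N$, so its leading part commutes with $f_N$. By (G3), subtracting a multiple of $f$ lowers the degree. The same argument shows that the remainder is affine. ∎

Apply the lemma to $c\ddot u+A\dot u$, and compare terms of degrees $2N-1$ and $N$. By (G4),
$$
c\ddot u+A\dot u\in\mathcal T\quad\Longrightarrow\quad c=0\ \text{ and }\ A\text{ is a multiple of }I. \tag{E.1}
$$

### E.3 The order

Suppose that $v,\dot v,\ddot v\in\mathcal T$. By (D.1) and (G4), $v$ is rational in $u$. Lemma E.2 gives $v=c\dot u+Au+b$. Applying (E.1) to $\dot v$ gives $c=0$ and $A=\mu I$. Applying it to $\ddot v$ gives $\mu=0$. So $v$ is constant, and $r\le2$. Since $u,\dot u\in\mathcal T$, we have $r=2$.

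### E.4 Condition (R2)

Suppose that (R2) fails at $\xi$, and put $w=u_\xi$ and $e=u-w$. Time shifts preserve library solutions. Hence, for both $q=w$ and $q=e$,
$$
Z_\tau=u+q(\cdot+\tau)-q
$$
is a library solution for small $\tau$. By identifiability, its field depends analytically on $\tau$.

Take $q=w$ and $v=\dot w$. Write the field as $f+\tau g_1+\tau^2g_2/2+\cdots$. Differentiating its equation once and twice in $\tau$ gives, along $u$,
$$
\dot v=Df\,v+g_1,\qquad
\ddot v=Df\,\dot v+D^2f[v,v]+2Dg_1\,v+g_2 .
$$
Comparing the second equation with the time derivative of the first gives
$$
D^2f[v,v-f]+Dg_1(2v-f)+g_2=0. \tag{E.2}
$$
By (G4), these $d$ quadratic equations over $\mathbb C(u)$ have no solution at infinity. They therefore have finitely many solutions, and $v$ is algebraic. Lemma E.2 gives $v=c\dot u+Au+b$.

The part of (E.2) of degree $3N-2$ is $c(c-1)D^2f_N[f_N,f_N]$. So $c\in\{0,1\}$. Consequently one of $q=w$ and $q=e$ satisfies $\dot q=Au+b$, after a change of sign of $A$ and $b$ if necessary.

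For this $q$, invariance of the library under affine changes of state shows that
$$
(I+\tau A)^{-1}(Z_\tau-\tau b)
=u+(I+\tau A)^{-1}\Big(\frac{\tau^2}2A\dot u+\frac{\tau^3}6A\ddot u\Big)+O(\tau^4)
$$
is a library solution. In an analytic family of library solutions through $u$, the leading perturbation lies in $\mathcal T$. Thus $A\dot u\in\mathcal T$, and (E.1) gives $A=\mu I$.

Now shift time by $-\mu\tau^2/\{2(1+\mu\tau)\}$. The family becomes $u+\mu\tau^3\ddot u/6+O(\tau^4)$. Hence $\mu\ddot u\in\mathcal T$, and (E.1) gives $\mu=0$.

We have shown that $\ddot q=0$. Since $\Xi$ contains no straight line, $q=e$ and $e=bt$. It follows that
$$
f(u)-b=f_\xi(u-bt).
$$
By (G2), this is a polynomial identity in $(t,u)$. So $f_\xi$, and therefore $f$, is constant in the direction $b$. Then $D^2f[b,b]=0$, and (G4) forces $b=0$. Thus $w=u$ and $\xi=\xi^\star$, a contradiction. ∎
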